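# On Linear Stochastic Approximation: Pseudospectral Barriers and the Price of Non-Normality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Non-asymptotic guarantees for stochastic approximation on a linear system $\bar A\theta=\bar b$ depend on the condition number $\kappa$ of an eigenvector basis of $\bar A$. We determine how much of this dependence can be removed. Our lower bounds hold in high dimension for every adaptive randomized procedure that evaluates noisy residuals $A_t\theta-b_t$, even if it reuses samples.

For every matrix, the number of samples needed to make progress is governed by the level at which the pseudospectrum encloses the origin. For Hurwitz matrices with singular values in $[1,\chi]$, the worst case is $\kappa^{2\gamma(\chi)+o(1)}$ samples, with an explicit exponent $\gamma(\chi)\in(0,1)$. When $\chi=\log^2\kappa$, nearly $\kappa^2$ samples are necessary, although the Polyak–Ruppert covariance is bounded. In the critical case, we find the minimax residual risk up to universal constants. In particular, the factor $\kappa^4$ in the bound of Mou, Li, Wainwright, Bartlett and Jordan cannot be improved.

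## 1 Introduction

Linear stochastic approximation (LSA) solves a system $\bar A\theta=\bar b$ by evaluating random residuals $A_t\theta-b_t$. It never needs to store or factor a matrix, which makes it attractive in high dimension. In many of its uses, including temporal difference learning, momentum methods and games, $\bar A$ is not symmetric and its eigenvectors can be far from orthogonal.

The asymptotic theory is insensitive to this feature. With Polyak–Ruppert averaging [18, 20], the limiting covariance is $\bar A^{-1}\Sigma^*\bar A^{-\top}$, where $\Sigma^*$ is the noise covariance at the solution. Its size is controlled by the smallest singular value of $\bar A$.

The finite-sample theory of Mou, Li, Wainwright, Bartlett and Jordan [15] involves a further parameter. Write $\bar A=UDU^{-1}$, let $\kappa$ be the condition number of $U$, and let $v$ be the noise level in $A_t$. In the Hurwitz case, their step size is at most $\lambda^*/(\rho^2+\kappa^2v^2)$, where $\lambda^*$ is the spectral gap and $\rho$ the spectral radius. This leads to a burn-in proportional to $\kappa^2$. In the critical case, where eigenvalues may be purely imaginary, their mean-squared residual bound contains $\kappa^4v^2/T$.

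One might expect better algorithms to remove these factors. Solving the empirical system directly does not incur them. Without noise, the number of iterations needed for a Hurwitz system grows only logarithmically in $\kappa$. We prove three results showing that most of the dependence is nevertheless unavoidable.

First, we attach to each invertible matrix a *pseudospectral gap* $\varepsilon^*$. No residual-based procedure can appreciably reduce its initial error with much fewer than $(v/\varepsilon^*)^2$ samples. For Gaussian noise of operator norm $v$, this is the sample complexity up to universal constants, matrix by matrix.

Second, we find the exact exponent of $\kappa$ in the burn-in for well-conditioned Hurwitz matrices. It is below two for each fixed condition number $\chi$, and an online method attains it. It tends to two as $\chi$ grows.

Third, we determine the minimax risk in the critical case jointly in all parameters. The $\kappa^4$ term of [15] is optimal and its deterministic term can be improved by a factor of $T$. Its additive noise term needs a factor $\kappa^2$ that is missing from the printed statement.

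**Technical overview:** We hide many copies of a small matrix behind a random rotation. The output of any procedure is then described by polynomials in a complex variable $z$. Applying an approximate left eigenvector with eigenvalue $z$ splits the error into a bias $p(z)$ with $p(0)=1$, a noise term, and a drift caused by the eigenvector being approximate. The drift and the noise are driven by the same linear combination of the queries. When $T\ll(v/\varepsilon^*)^2$, a drift large enough to cancel the bias therefore brings even more noise with it. The maximum principle prevents $p$ from being small on a set that encloses the origin.

For the Hurwitz case, we construct a matrix whose resolvent nearly attains equality in the two-constants theorem. For the critical case, we connect two non-normal blocks through the noise, so that their amplification factors multiply.

### 1.1 Related work

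Finite-sample bounds for averaged LSA with a general Hurwitz matrix appear in [12, 15, 7]. They depend on the conditioning of a similarity transform or of a Lyapunov matrix. Butyrin et al. [3] obtain sharp Gaussian approximation rates. Local minimax lower bounds [10, 16] identify the asymptotic covariance as the statistical limit. Jiang and Pananjady [9] also identify the sample size at which this limit becomes attainable in convex optimization, where $\bar A$ is symmetric. These statistical lower bounds apply to estimators that see the whole sample, so they do not detect the barrier studied here.

The closest lower bounds concern exact matrix–vector products without the transpose [6, 8, 4]. Dereziński, Epperly and Meyer [6] show that orthogonal systems can require linearly many products. Chen et al. [4] characterize the complexity for normal matrices through polynomial approximation on the spectrum. Their residual upper bound for diagonalizable matrices depends on $\kappa$ only through $\log\kappa$. We show that noise makes this dependence polynomial, and that the bottleneck is then the number of samples.

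Several of our tools are known. Reductions from adaptive algorithms to Krylov methods go back to Nemirovsky [17], and to Chewi et al. [5] for randomized algorithms. Our reduction uses sequential exposure of random matrices, as in [13], and adds noise and sample reuse. The obstruction created by a spectrum that encircles the origin is classical, as are pseudospectral upper bounds for Krylov methods [23], including perturbed ones [21]. Levels at which pseudospectra change topology also arise in eigenvalue sensitivity [1]. Our upper bounds use polynomial transformations of the spectrum (see [2]), the extragradient method [11], and the telescoping argument of [15].

## 2 Background and problem formulation

### 2.1 Instances and procedures

An *instance* is the law of an i.i.d. sequence $(A_t,b_t)\in\mathbb R^{d\times d}\times\mathbb R^d$ with mean $(\bar A,\bar b)$, where $\bar A$ is invertible. Put $\theta^*=\bar A^{-1}\bar b$, $\Xi_t=A_t-\bar A$ and $\xi_t=b_t-\bar b$. All instances satisfy the following version of the second-moment condition of [15].

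**Assumption 1.** The noises $\Xi_t$ and $\xi_t$ are uncorrelated, and
$$
\mathbb E\|\Xi_tu\|^2\le v^2\|u\|^2\ \text{ for all }u,\qquad \mathbb E\|\xi_t\|^2\le\sigma^2,\qquad \|\theta^*\|\le R .
$$

A *$(T,K)$-procedure* uses $T$ samples and $K$ queries. At step $j\le K$, it chooses a point $x_j\in\mathbb R^d$ and an index $t_j\in[T]$, and observes
$$
y_j=A_{t_j}x_j-b_{t_j}.
$$
It then returns an estimate $\hat\theta$. All choices are measurable functions of past observations and an independent random seed. The procedure is *online* if $K=T$ and $t_j=j$.

A procedure may know all parameters of the problem class, and its queries need not lie in the span of past responses. We study dimension-free guarantees: a procedure is specified for every $d$, with budgets $T,K\ge1$ that do not depend on $d$.

### 2.2 Some motivating examples

**Example 1 (Averaging and momentum).** The recursion $\theta_t=\theta_{t-1}-\eta_t(A_t\theta_{t-1}-b_t)$ is online, for any step sizes and averaging weights. So are its momentum, mini-batch, clipped and adaptive variants.

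**Example 2 (Variance reduction and replay).** Variance-reduced schemes such as [14] evaluate a sample at several points, and experience replay makes several passes over the data. Both are $(T,K)$-procedures. So is GMRES applied to the empirical system $\hat A\theta=\hat b$, where $\hat A$ and $\hat b$ are the sample means.

The model excludes methods that read the entries of $A_t$ or multiply by $A_t^\top$. Section 4.2 shows that this restriction matters.

## 3 Main results and their consequences

We write $c,C$ for positive constants, which are universal unless stated otherwise. Following [15], a matrix is *Hurwitz* if $\lambda^*:=\min_i\operatorname{Re}\lambda_i>0$.

### 3.1 A barrier for every matrix

The $\varepsilon$-pseudospectrum of a matrix $B$ is $\Lambda_\varepsilon(B)=\{z\in\mathbb C:\sigma_{\min}(zI-B)\le\varepsilon\}$. For invertible $B$, define the *pseudospectral gap*
$$
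\varepsilon^*(B):=\sup_{\Gamma}\ \min_{z\in\Gamma}\ \sigma_{\min}(zI-B),
$$
where $\Gamma$ ranges over continuous paths from $0$ to $\infty$. This is the first level at which the pseudospectrum contains or encloses the origin.

We always have $0<\varepsilon^*(B)\le\sigma_{\min}(B)$. If $B+B^\top\succeq0$, the negative real axis shows that equality holds. In contrast, the cyclic shift of order $n\ge3$ has $\sigma_{\min}=1$ and $\varepsilon^*=\sin(\pi/n)$.

An instance has *type $B$* if $\bar A$ is orthogonally similar to a direct sum of copies of $B$. Then $\bar A$ has the same eigenvalues, singular values and pseudospectra as $B$.

**Theorem 1.** *Let $B\in\mathbb R^{n\times n}$ be invertible, let $v,\sigma,R>0$, and let $\tau\in(0,1/2]$.*

*(a) For every $(T,K)$-procedure, there is an instance of type $B$ with Gaussian noise on which, with probability at least $1-\tau$,*
$$
\|\hat\theta-\theta^*\|^2\ \ge\ R^2\Big\{1-\tau-T\,\varepsilon^*(B)^2\Big(\frac1{v^2}+\frac{R^2}{\sigma^2}\Big)\Big\}. \tag{1}
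$$
*For fixed $\tau$, its dimension is $O(n^2K^2)$.*

*(b) For each $\varepsilon<\varepsilon^*(B)$, there is an integer $k=k(B,\varepsilon,\tau)$ and, for every $T$, a $(T,kT)$-procedure with the following property. On every instance of type $B$,*
$$
\|\hat A-\bar A\|_{\rm op}\le\varepsilon\quad\Longrightarrow\quad\|\hat\theta-\hat A^{-1}\hat b\|\le\tau\|\hat b\| .
$$

The estimate $\hat\theta=0$ has squared error at most $R^2$. Thus (1) says that almost no progress is possible well below the threshold. The two parts match for Gaussian noise.

**Corollary 1.** *Let $\sigma=vR$, and consider the instances of type $B$ with Gaussian noise and $\mathbb E\|\Xi_t\|_{\rm op}^2\le v^2$. Let $T^*$ be the least $T$ for which some $(T,K)$-procedure, with $K$ finite, achieves $\mathbb P(\|\hat\theta-\theta^*\|\le R/2)\ge2/3$ on all of them. Then, up to universal constants,*
$$
T^*\asymp 1+\frac{v^2}{\varepsilon^*(B)^2}.
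$$

On this class, the plug-in estimator $\hat A^{-1}\hat b$ needs only $O(1+v^2/\sigma_{\min}(B)^2)$ samples. Between the two thresholds the data determine $\theta^*$ accurately, but no dimension-free number of residual evaluations recovers it.

### 3.2 Hurwitz case

Take $\sigma=vR>0$, and write $\kappa(U)=\|U\|_{\rm op}\|U^{-1}\|_{\rm op}$. Let $\mathcal H(\kappa,\chi)$ be the class of instances in which $\bar A$ is Hurwitz, has all singular values in $[1,\chi]$, and has a diagonalization $UDU^{-1}$ with $\kappa(U)\le\kappa$. Define
$$
\gamma(\chi):=1-\frac4\pi\sum_{k\ge0}\frac{(-1)^k}{(2k+1)\cosh\big((k+\frac12)\log\chi\big)} . \tag{2}
$$
By Lemma 2 below, $0<\gamma(\chi)<1$, $\gamma(e^\pi)=1/2$, and $\gamma(\chi)\ge1-8/(\pi\sqrt\chi)$.

**Theorem 2.** *Let $\chi\ge2$ and $\kappa\ge3$.*

*(a) Suppose that*
$$
T\le \frac{c\,v^2\kappa^{2\gamma(\chi)}}{(\chi\log\kappa)^3}.
$$
*For every $K$ and every $(T,K)$-procedure, there is an instance in $\mathcal H(\kappa,\chi)$ with $\lambda^*\ge1/(40\log\kappa)$ on which $\mathbb E\|\hat\theta-\theta^*\|^2\ge4R^2/5$.*

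*(b) For every $\beta>0$, there is an online procedure with*
$$
T\le C_{\chi,\beta}\,(1+v^2)\,\kappa^{2\gamma(\chi)+\beta}
$$
*that achieves $\mathbb E\|\hat\theta-\theta^*\|^2\le R^2/4$ throughout $\mathcal H(\kappa,\chi)$.*

**Remarks:** For fixed $\chi$ and $v$, halving the error takes $\kappa^{2\gamma(\chi)+o(1)}$ samples as $\kappa\to\infty$. For instance, it takes $\kappa^{1+o(1)}$ samples when $\chi=e^\pi\approx23$. Reusing samples does not change the exponent.

The mixing time guaranteed by [15, Lemma 4] has order $(\rho^2+\kappa^2v^2)/(\lambda^*)^2$, up to a logarithm. Part (b) improves on this power of $\kappa$ when $\chi$ is bounded. Part (a) shows that no improvement in the power is possible once $\chi$ reaches $\log^2\kappa$.

### 3.3 Critical case

Let $\mathcal C(\kappa,\rho)$ be the class of instances in which $\bar A$ has a diagonalization with $\kappa(U)\le\kappa$, and every eigenvalue satisfies $\operatorname{Re}\lambda\ge0$ and $|\lambda|\le\rho$. This is the setting of [15, Theorem 4]. Define
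$$
\Psi(T,K):=\min\Big\{\kappa^2\rho^2R^2,\ \ \frac{\kappa^2\rho^2R^2}{K^2}+\frac{\kappa^2\sigma^2}{T}+\frac{\kappa^4v^2R^2}{T}\Big\}.
$$

**Theorem 3.** *Let $\kappa\ge1$, $\rho,R>0$ and $v,\sigma\ge0$.*

*(a) For every $(T,K)$-procedure, there is an instance in $\mathcal C(\kappa,\rho)$ on which $\mathbb E\|\bar A\hat\theta-\bar b\|^2\ge c\,\Psi(T,K)$.*

*(b) There is an online procedure with $\mathbb E\|\bar A\hat\theta-\bar b\|^2\le C\,\Psi(T,T)$ throughout $\mathcal C(\kappa,\rho)$.*

**Remarks:** For averaged LSA started at zero, the April 2020 version of [15, Theorem 4] states a bound of order
$$
\frac{\kappa^2\rho^2R^2+\kappa^4v^2R^2+v_b^2d}{T}, \tag{3}
$$
where $v_b^2$ bounds the variance of $\xi_t$ in each direction. Theorem 3 shows that the middle term is optimal, and that the first can be reduced by a factor of $T$ and no more.

The last term of (3) is too small. Our hard instance for additive noise has $v_b^2d=2\sigma^2$. With $v=0$, $\rho=R=1$ and $\sigma^2=T=\kappa^2$, expression (3) is bounded, while the risk is at least $c\kappa^2$. The missing $\kappa^2$ is present in the bound on the last iterate in [15], and is dropped in the final display of that proof. Once it is restored, both noise terms match our lower bound.

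## 4 Applications

### 4.1 Burn-in for instance-dependent bounds

A common goal is to bound the risk by a multiple of $\operatorname{tr}(\bar A^{-1}\Sigma^*\bar A^{-\top})/T$ after a short burn-in, where $\Sigma^*=\operatorname{cov}(\Xi_t\theta^*-\xi_t)$. Theorem 2 limits how short that burn-in can be.

**Corollary 2.** *Let $v=\sigma=R=1$ and $\kappa\ge5$. For every online procedure with $T\le c\kappa^2/\log^9\kappa$, there is a Hurwitz instance of dimension polynomial in $\kappa$ such that*
$$
\kappa(U)\le\kappa,\quad\|\bar A^{-1}\|_{\rm op}\le1,\quad\|\bar A\|_{\rm op}\le\log^2\kappa,\quad\lambda^*\ge\frac1{40\log\kappa},\quad\operatorname{tr}(\bar A^{-1}\Sigma^*\bar A^{-\top})\le2,
$$
*and yet $\mathbb E\|\hat\theta-\theta^*\|^2\ge4/5$.*

This is Theorem 2(a) with $\chi=\log^2\kappa$, for which $\kappa^{2\gamma(\chi)}\ge e^{-16/\pi}\kappa^2$. The dimension bound comes from Theorem 1(a) and Lemma 3 below. The corollary rules out any burn-in of the form $\kappa^{2-\beta}$ times a polynomial in $\|\bar A\|_{\rm op}$, $\|\bar A^{-1}\|_{\rm op}$, $1/\lambda^*$ and $\log d$.

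### 4.2 The value of the transpose

The hard instances of Theorem 2 are easy without noise. With step size $\lambda^*/\rho^2$, the plain recursion halves the error in $O(\chi^2\log^3\kappa)$ steps.

They are also easy with noise if the transpose is available. Consider the update underlying gradient temporal difference methods [22],
$$
\theta^+=\theta-\eta A_t^\top(A_{t'}\theta-b_{t'}),
$$
with two fresh samples. In our construction, $\Xi_t^\top$ satisfies the same moment bound as $\Xi_t$. Since $\bar A^\top\bar A\succeq I$, the error $r=\theta-\theta^*$ obeys
$$
\mathbb E\|r^+\|^2\le(1-2\eta)\|r\|^2+3\eta^2(\chi^2+v^2)^2(\|r\|^2+R^2).
$$
With $\eta^{-1}=24(\chi^2+v^2)^2$, the risk falls to $R^2/4$ in $O(1/\eta)$ steps. In the setting of Corollary 2, the transpose therefore reduces the sample size from nearly $\kappa^2$ to $O(\log^8\kappa)$.

## 5 Proofs

**Summary of notation:** The norm $\|\cdot\|$ is Euclidean on vectors and Frobenius on arrays. We write $w^{\mathsf H}$ for the conjugate transpose and $\mathrm i$ for the imaginary unit. A complex matrix $B$, regarded as a real matrix of twice the size, is unitarily similar to the direct sum of $B$ and its complex conjugate. This identification preserves singular values, eigenvector conditioning, and the real parts and moduli of eigenvalues.

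### 5.1 Preliminaries

#### 5.1.1 Block instances

All our lower bounds use one construction. Identify $(\mathbb C^{n\times N})^m$ with $\mathbb R^d$, where $d=2mnN$, and write $x^{(i)}$ for the $i$th block of $x$. Fix a unit row vector $e\in\mathbb C^{1\times N}$. For each $i\in[m]$, choose:

- an invertible matrix $B_i\in\mathbb C^{n\times n}$ and a unit vector $w_i\in\mathbb C^n$;
- numbers $s_i,\sigma_i\ge0$;
- a complex-linear map $L_i$ from the whole space to row vectors.

Call $a_i(x):=(L_ix,\sigma_i)$ the *noise input* of block $i$. The *block instance* is defined by
$$
(\bar Ax)^{(i)}=B_ix^{(i)},\qquad(\theta^*)^{(i)}=s_iw_ie,\qquad(\Xi_tx-\xi_t)^{(i)}=w_i\,a_i(x)\,G_{t,i}.
$$
Here the $G_{t,i}$ are independent matrices with $N$ columns and i.i.d. circular complex Gaussian entries of variance $1/N$. The noises $\Xi_t$ and $\xi_t$ are independent. Assumption 1 holds provided that
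$$
\sum_is_i^2\le R^2,\qquad\sum_i\sigma_i^2\le\sigma^2,\qquad\sum_i\|L_ix\|^2\le v^2\|x\|^2 .
$$

We run the procedure on $(QA_tQ^\top,Qb_t)$, where $Q$ is an independent Haar orthogonal matrix. We express its queries, responses and output in the unrotated coordinates. Thus
$$
y_j^{(i)}=B_i\big(x_j^{(i)}-s_iw_ie\big)+w_i\zeta_{j,i},\qquad\text{where }\ \zeta_{j,i}:=a_i(x_j)G_{t_j,i}. \tag{4}
$$
A lower bound on a probability or an expectation under random $Q$ also holds for some fixed $Q$.

**Lemma 1.** *Let $\tau\in(0,1/2]$ and $N\ge C\tau^{-2}(nK+\log(m/\tau))$. For any $(T,K)$-procedure, on a suitable probability space, there are random real polynomials $g_1,\dots,g_K$ of degree less than $K$ and random subspaces $H_i\subset\mathbb C^{1\times N}$ with the following properties.*

*(a) For all $z\in\mathbb C$ and $i\in[m]$,*
$$
\hat\theta^{(i)}\equiv\sum_{j=1}^Kg_j(z)\big(y_j^{(i)}-zx_j^{(i)}\big), \tag{5}
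$$
*where $\equiv$ means that every row of the difference lies in $H_i$.*

*(b) With probability at least $1-\tau$, simultaneously for all $i$, all $h\in H_i$ and all $c_0,\dots,c_K\in\mathbb C$,*
$$
\Big\|c_0e+\sum_jc_j\zeta_{j,i}+h\Big\|^2\ge(1-\tau)\Big(|c_0|^2+\frac1T\Big\|\sum_jc_ja_i(x_j)\Big\|^2\Big). \tag{6}
$$

The proof is in Appendix A. Since (6) is uniform in the coefficients, they may depend on the data. In the lower bound proofs, we set
$$
q(z):=-\sum_jg_j(z),\qquad p(z):=1-zq(z).
$$
The polynomial $p$ is common to all blocks, has degree at most $K$, and satisfies $p(0)=1$.

#### 5.1.2 Harmonic measure of a rectangle

Consider the rectangle $\{s+\mathrm i\phi:|s|<\alpha,\ |\phi|<\alpha'\}$. Let $\mathfrak h$ be the bounded harmonic function on it with boundary values $1$ on the horizontal sides and $0$ on the vertical sides.

We use the two-constants theorem [19] in the following form. Let $F$ be scalar- or matrix-valued and holomorphic near the closed rectangle. If $\|F\|_{\rm op}\le M_1$ on the horizontal sides and $\|F\|_{\rm op}\le M_0$ on the vertical sides, then $\|F\|_{\rm op}\le M_1^{\mathfrak h}M_0^{1-\mathfrak h}$ inside.

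**Lemma 2.** *For real $|s|<\alpha$ and $|\phi|<\alpha'$, we have $\mathfrak h(s)\le\mathfrak h(0)\le\mathfrak h(\mathrm i\phi)$. The central value is $\mathfrak h(0)=\gamma(e^{\pi\alpha/\alpha'})$, and it is a $(4/\pi)$-Lipschitz function of $\log(\alpha/\alpha')$. The function $\gamma$ has the properties listed after (2).*

The proof is in Appendix B.

### 5.2 Proof of Theorem 1

**Part (a).** Let $\varepsilon=\varepsilon^*(B)$ and $\Lambda=\Lambda_\varepsilon(B)$. Every path from $0$ to $\infty$ meets the compact set $\Lambda$. Hence $0$ lies in $\Lambda$ or in a bounded component of its complement. The maximum principle gives $\operatorname{Re}f(0)\le\max_\Lambda\operatorname{Re}f$ for every polynomial $f$.

It follows that no real hyperplane strictly separates the origin of $\mathbb C^K$ from $\{(z,\dots,z^K):z\in\Lambda\}$. By Carathéodory's theorem, there are $m=2K+1$ points $z_i\in\Lambda$ and probability weights $\mu_i$ such that
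$$
\sum_i\mu_if(z_i)=f(0)\qquad\text{whenever }\deg f\le K. \tag{7}
$$
Since $z_i\in\Lambda$, there are vectors with $\|w_i\|=1$ and $\|u_i\|\le1$ such that $w_i^{\mathsf H}B=z_iw_i^{\mathsf H}+\varepsilon u_i^{\mathsf H}$. Use the block instance with these $w_i$ and
$$
B_i=B,\qquad s_i=R\sqrt{\mu_i},\qquad\sigma_i=\sigma\sqrt{\mu_i},\qquad L_ix=v\,u_i^{\mathsf H}x^{(i)} .
$$
It has type $B$ and satisfies Assumption 1. With the smallest $N$ allowed by Lemma 1, it has the stated dimension.

Put $\beta^2=T\varepsilon^2(v^{-2}+R^2\sigma^{-2})$. We may assume $\beta^2<1-\tau$, since otherwise (1) is trivial. Work on the event (6), fix a block, and drop its index. By (4),
$$
w^{\mathsf H}(y_j-zx_j)=-zse+\zeta_j+\varepsilon\big(u^{\mathsf H}x_j-s(u^{\mathsf H}w)e\big).
$$
Substituting into (5) gives
$$
w^{\mathsf H}(\hat\theta-\theta^*)\equiv-s\,p(z)e+\sum_jg_j(z)\zeta_j+\Delta, \tag{8}
$$
where the drift is
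$$
\Delta:=\varepsilon\Big(\sum_jg_j(z)u^{\mathsf H}x_j+s\,q(z)(u^{\mathsf H}w)e\Big).
$$
The size of the noise in (8) is measured by
$$
S^2:=\frac1T\Big\|\sum_jg_j(z)a(x_j)\Big\|^2=\frac{v^2}{T}\Big\|\sum_jg_j(z)u^{\mathsf H}x_j\Big\|^2+\frac{\sigma^2\mu}{T}|q(z)|^2 .
$$
The Cauchy–Schwarz inequality gives $\|\Delta\|\le\beta S$. Applying (6) to the other terms of (8), we obtain
$$
\|w^{\mathsf H}(\hat\theta-\theta^*)\|\ \ge\ \sqrt{1-\tau}\,\sqrt{s^2|p(z)|^2+S^2}-\beta S\ \ge\ \sqrt{1-\tau-\beta^2}\;s\,|p(z)| .
$$
The last step is Cauchy–Schwarz for the vectors $(\sqrt{1-\tau-\beta^2},\beta)$ and $(s|p(z)|,S)$. Summing the squares over blocks yields
$$
\|\hat\theta-\theta^*\|^2\ge(1-\tau-\beta^2)R^2\sum_i\mu_i|p(z_i)|^2 .
$$
By (7), the sum is at least $|p(0)|^2=1$. This proves (1).

**Part (b).** Choose $\varepsilon'\in(\varepsilon,\varepsilon^*(B))$. Let $\mathcal K$ be the union of $\Lambda_{\varepsilon'}(B)$ and the bounded components of its complement. This compact set omits $0$, has connected complement, and is symmetric under conjugation. By Runge's theorem, $1/z$ is a uniform limit on $\mathcal K$ of polynomials $f$. By symmetry, they can be taken real.

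The open set $\Omega=\{z:\sigma_{\min}(zI-B)<\varepsilon'\}$ contains $\Lambda_\varepsilon(B)$. Choose a cycle in $\Omega\setminus\Lambda_\varepsilon(B)$ with winding number one on $\Lambda_\varepsilon(B)$ and zero outside $\Omega$. If $\|\hat A-\bar A\|_{\rm op}\le\varepsilon$, the spectrum of $\hat A$ lies in $\Lambda_\varepsilon(B)$. Moreover, its resolvent on the cycle is bounded by a constant depending only on $(B,\varepsilon)$. Cauchy's formula gives
$$
\|f(\hat A)-\hat A^{-1}\|_{\rm op}\le C_{B,\varepsilon}\max_{z\in\mathcal K}|f(z)-1/z|\le\tau
$$
for a suitable $f$. Querying each sample at $0$ reveals $\hat b$, and each product with $\hat A$ costs $T$ further queries. Thus $\hat\theta=f(\hat A)\hat b$ uses $(1+\deg f)T$ queries. ∎

**Proof of Corollary 1.** In the instance of part (a), $\|\Xi_t\|_{\rm op}\le v\max_i\|G_{t,i}\|_{\rm op}$. These matrices have size $(N+1)\times N$ with $N\ge\log m$, so the Gaussian tail bound recalled in Appendix A gives $\mathbb E\|\Xi_t\|_{\rm op}^2\le Cv^2$. The lower bound follows from (1) with $v/\sqrt C$ in place of $v$ and $\tau=1/4$.

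For the upper bound, $\hat A-\bar A$ has the law of $\Xi_1/\sqrt T$, and $\mathbb E\|\hat b-\hat A\theta^*\|^2\le2v^2R^2/T$. Let $T\ge C(v/\varepsilon^*)^2$. By Markov's inequality, with probability at least $2/3$,
$$
\|\hat A-\bar A\|_{\rm op}\le\varepsilon^*/2\qquad\text{and}\qquad\|\hat b-\hat A\theta^*\|\le\varepsilon^*R/8 .
$$
On this event $\sigma_{\min}(\hat A)\ge\varepsilon^*/2$, so $\|\hat A^{-1}\hat b-\theta^*\|\le R/4$. Also $\|\hat b\|\le2\|B\|_{\rm op}R$. Now apply part (b) with $\tau$ small enough. ∎

### 5.3 Proof of Theorem 2

#### 5.3.1 Lower bound

Part (a) follows by applying Theorem 1(a), with $\tau=1/20$, to the matrix in the next lemma.

**Lemma 3.** *For $\chi\ge2$ and $\kappa\ge3$, there is a real diagonalizable matrix $B$, of size polynomial in $\kappa$ and $\log\chi$, with singular values in $[1,\chi]$ and*
$$
\kappa(U)\le\kappa,\qquad\lambda^*\ge\frac1{40\log\kappa},\qquad\varepsilon^*(B)\le C(\chi\log\kappa)^{3/2}\kappa^{-\gamma(\chi)} .
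$$

*Proof.* We start with a well-conditioned operator whose eigenvalues fill an annulus, and keep only eigenvectors from the right half. Analytic continuation will show that the discarded eigenvectors remain close to the span of those we keep.

*Step 1: the operator.* Set $\alpha=\frac12\log\chi$ and $\delta=1/(20\log\kappa)$. On $\ell^2(\mathbb Z)$, define
$$
(Wx)_l=e^{\alpha(|l+1|-|l|)}x_{l+1},\qquad k(\omega)=\big(e^{l\omega-\alpha|l|}\big)_{l\in\mathbb Z}\quad\text{for }|\operatorname{Re}\omega|<\alpha .
$$
Then $Wk(\omega)=e^\omega k(\omega)$, and $W$ changes norms by a factor in $[e^{-\alpha},e^\alpha]$. The map $k$ is holomorphic and $2\pi\mathrm i$-periodic. On the strip $|\operatorname{Re}\omega|\le\alpha-\delta$,
$$
1\le\|k(\omega)\|^2\le\coth\delta\le2/\delta,\qquad\|k'(\omega)\|^2\le C\delta^{-3}.
$$

*Step 2: the matrix.* Let $\vartheta^2=2/(\delta(\kappa^2-1))$. Partition the rectangle
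$$
P=\{|\operatorname{Re}\omega|\le\alpha-\delta,\ \ |\operatorname{Im}\omega|\le\pi/2-\delta\}
$$
into $n$ congruent cells with centers $\omega_j$, so that $\|k(\omega)-k(\omega_j)\|\le\vartheta$ on cell $j$. The derivative bound allows $n=O(\alpha\kappa^2\delta^{-2})$. Define $V:\mathbb C^n\to\ell^2\oplus\mathbb C^n$ by
$$
Vx=\Big(n^{-1/2}\sum_jx_jk(\omega_j),\ \vartheta x\Big).
$$
Since $2/\delta+\vartheta^2=\kappa^2\vartheta^2$, we have $\vartheta\|x\|\le\|Vx\|\le\kappa\vartheta\|x\|$.

Put $Z=\operatorname{diag}(e^{\omega_j})$. Then $(W\oplus Z)V=VZ$, so the range $E$ of $V$ is invariant under $W\oplus Z$. Let $B_0$ be the restriction of $W\oplus Z$ to $E$, written in an orthonormal basis. It is similar to $Z$ through a matrix of condition number at most $\kappa$, and its singular values lie in $[e^{-\alpha},e^\alpha]$.

Let $B$ be the real form of $e^\alpha B_0$. Its singular values lie in $[1,\chi]$, and its eigenvalues have real part at least $\sin\delta\ge\delta/2$.

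*Step 3: the discarded eigenvectors.* Let $M=(18\alpha/\delta^3)^{1/2}$. We claim that for every real $\phi$,
$$
d_\phi:=\operatorname{dist}\big((k(\mathrm i\phi),0),E\big)\le CM\kappa^{-\gamma(\chi)}. \tag{9}
$$
Take a unit vector $(y,y')$ orthogonal to $E$, and put $F(\omega)=y^{\mathsf H}k(\omega)$. By duality, it suffices to bound $|F(\mathrm i\phi)|$.

Orthogonality gives $n^{-1/2}|F(\omega_j)|=\vartheta|y'_j|$, so $n^{-1}\sum_j|F(\omega_j)|^2\le\vartheta^2$. By the choice of cells, the average of $|F|^2$ over $P$ is at most $4\vartheta^2$. Let $P'$ be $P$ with a further margin $\delta$ removed from each side. The area of $P$ is at most $2\pi\alpha$, so the mean value inequality on discs of radius $\delta$ gives
$$
|F|^2\le8\alpha\vartheta^2/\delta^2\le M^2/\kappa^2\qquad\text{on }P'.
$$
By periodicity, the same bound holds on $P'+2\pi\mathrm i$. On the whole strip, $|F|\le\sqrt{2/\delta}\le M$.

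The rectangle between $P'$ and $P'+2\pi\mathrm i$ has half-sides $\alpha-2\delta$ and $\pi/2+2\delta$. By Lemma 2, its function $\mathfrak h$ is at least $\gamma(\chi)-C\delta$ on the vertical midline. The two-constants theorem therefore gives $|F(\mathrm i\phi)|\le M\kappa^{-\gamma(\chi)+C\delta}$ there. Together with the bound on $P'$, this covers a full period. Since $\kappa^\delta=e^{1/20}$, claim (9) follows.

*Step 4: the pseudospectrum.* Let $z=e^{\mathrm i\phi}$ and $x_0=(k(\mathrm i\phi),0)$, and let $x$ be the orthogonal projection of $x_0$ onto $E$. Since $(W\oplus Z)x_0=zx_0$,
$$
\sigma_{\min}(zI-B_0)\,\|x\|\le\|(zI-W\oplus Z)(x-x_0)\|\le2e^\alpha d_\phi .
$$
We also have $\sigma_{\min}(zI-B_0)\le2e^\alpha$ and $1\le\|x\|+d_\phi$. Hence $\sigma_{\min}(zI-B_0)\le4e^\alpha d_\phi$.

After rescaling, $\sigma_{\min}(zI-B)\le C\chi M\kappa^{-\gamma(\chi)}$ on the entire circle $|z|=e^\alpha$. Every path from $0$ to $\infty$ meets this circle, and $\chi M\le C(\chi\log\kappa)^{3/2}$. ∎

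#### 5.3.2 Upper bound

In this subsection, constants may depend on $(\chi,\beta)$. We first bound the resolvent near the negative real axis. For small $\delta>0$, consider $F(\omega)=(e^\omega I-\bar A)^{-1}$ on the rectangle
$$
-\delta\le\operatorname{Re}\omega\le\log\chi+\delta,\qquad|\operatorname{Im}\omega-\pi|\le\pi/2-\delta .
$$
On the vertical sides, the singular value bounds give $\|F\|_{\rm op}\le C_\delta$. On the horizontal sides, diagonalization gives $\|F\|_{\rm op}\le C_\delta\kappa$.

By Lemma 2, we can choose $\delta$ so that $\mathfrak h\le\gamma(\chi)+\beta/8$ on the horizontal midline. The function $\mathfrak h$ is continuous up to the boundary away from the corners. Hence there is a small $\delta'>0$ such that $\mathfrak h\le\gamma(\chi)+\beta/4$ whenever $|\operatorname{Im}\omega-\pi|\le\delta'$. The two-constants theorem and the singular value bounds now show that the resolvent is at most $C\kappa^{\gamma(\chi)+\beta/4}$ on the boundary of
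$$
\mathcal K=\{e^\omega:-\delta\le\operatorname{Re}\omega\le\log\chi+\delta,\ \ |\operatorname{Im}\omega|\le\pi-\delta'\}.
$$

This set contains the spectrum in its interior, omits $0$, and has connected complement. By Runge's theorem, there is a real polynomial $f(z)=\sum_{l=0}^Lf_lz^l$, depending only on $(\chi,\beta)$, with $|1-zf(z)|\le1/4$ on $\mathcal K$. Put $\Pi=I-\bar Af(\bar A)$. Cauchy's formula on $\partial\mathcal K$ gives
$$
\|\Pi^k\|_{\rm op}\le M4^{-k}\quad\text{for all }k\ge0,\qquad\text{where }M=C\kappa^{\gamma(\chi)+\beta/4}. \tag{10}
$$

The procedure starts at $\theta_0=0$ and uses fresh batches of size $m\ge v^2$. Round $k$ has three steps.

1. Let $u_0$ be the mean response of a batch at $\theta_k$.
2. For $l=1,\dots,L$, let $u_l$ be the mean response of a batch at $u_{l-1}$, minus that of another batch at $0$.
3. Set $\theta_{k+1}=\theta_k-\sum_lf_lu_l$.

Write $r_k=\theta_k-\theta^*$. The differences $u_0-\bar Ar_k$ and $u_l-\bar Au_{l-1}$ are conditionally centered. Their conditional second moments are at most $3v^2(\|r_k\|^2+R^2)/m$ and $v^2(\|u_{l-1}\|^2+2R^2)/m$, respectively. Since $\|\bar A\|_{\rm op}\le\chi$, induction on $l$ gives $\mathbb E\|u_l\|^2\le C(\mathbb E\|r_k\|^2+R^2)$. Consequently
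$$
r_{k+1}=\Pi r_k+e_k,\qquad\mathbb E\|e_k\|^2\le\frac{C_1v^2}{m}\big(\mathbb E\|r_k\|^2+R^2\big),
$$
where the $e_k$ are martingale differences. By (10) and orthogonality,
$$
\mathbb E\|r_k\|^2\le\Phi_k:=M^2\Big(16^{-k}R^2+\sum_{j<k}16^{-(k-1-j)}\mathbb E\|e_j\|^2\Big).
$$
Take $m=\lceil v^2+16C_1M^2v^2\rceil$. Then $\Phi_{k+1}\le\Phi_k/8+R^2/16$, so $\Phi_k\le(8^{-k}M^2+1/14)R^2$. This is at most $R^2/4$ after $O(\log\kappa)$ rounds. The total number of samples is $O((1+v^2)M^2\log\kappa)$, which proves part (b). ∎

### 5.4 Proof of Theorem 3

#### 5.4.1 A non-normal amplifier

We use Lemma 1 with $\tau=1/2$ and work on the event (6). Let
$$
B(z,z')=\frac12\begin{pmatrix}z+z'&\kappa(z-z')\\(z-z')/\kappa&z+z'\end{pmatrix},\qquad w=\begin{pmatrix}0\\1\end{pmatrix}.
$$
The rows $\ell_+=(1,\kappa)$ and $\ell_-=(1,-\kappa)$ are left eigenvectors for $z$ and $z'$. They form a matrix of condition number $\kappa$. Also $\ell_\pm w=\pm\kappa$ and $(\ell_++\ell_-)/2=(1,0)$.

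We would like to take $z'=0$, but $\bar A$ must be invertible. Instead, choose $J=2K+4$ points $\nu_l\in(0,\rho/4]$ such that
$$
\frac1J\sum_{l=1}^J\|f(\nu_l)\|^2\ge\frac14\|f(0)\|^2 \tag{11}
$$
for every vector-valued polynomial $f$ of degree at most $K+1$. It suffices to find such points for scalar $f$. Take $K+2$ distinct points first. The root mean square over them is a norm on the polynomials in question. It therefore dominates $|f(0)-f(\nu)|$ for all $f$, provided $\nu>0$ is small enough. Adding $K+2$ copies of $\nu$ gives (11).

An *amplifier at $z$ with amplitude $s$ and input $a$* consists of the $J$ blocks $B(z,\nu_l)$. Each has direction $w$, amplitude $s_l=s/\sqrt J$ and noise input $a/\sqrt J$.

**Lemma 4.** *The contribution of such an amplifier to $\|\bar A\hat\theta-\bar b\|^2$ is at least*
$$
\frac{\kappa^2|z|^2}{32}\Big(s^2|p(z)|^2+\frac1T\Big\|\sum_jg_j(z)a(x_j)\Big\|^2\Big).
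$$

*Proof.* Fix block $l$, and let $\ell\in\{\ell_+,\ell_-\}$ have eigenvalue $\lambda$. By (4) and (5), for every $z_0\in\mathbb C$,
$$
\ell\hat\theta\equiv(\lambda-z_0)\sum_jg_j(z_0)\,\ell x_j+(\ell w)\Big(s_l\lambda q(z_0)e+\sum_jg_j(z_0)\zeta_j\Big). \tag{12}
$$
Taking $z_0=\lambda$ shows that $\ell(\bar A\hat\theta-\bar b)\equiv(\ell w)F(\lambda)$ in this block, where
$$
F(\lambda)=-s_l\lambda p(\lambda)e+\sum_j\lambda g_j(\lambda)\zeta_j .
$$
The first row of the residual is therefore congruent to $\frac\kappa2(F(z)-F(\nu_l))$. By (6), its squared norm is at least $\frac{\kappa^2}{8J}\|f(z)-f(\nu_l)\|^2$, where
$$
f(\lambda)=\lambda\Big(s\,p(\lambda),\ T^{-1/2}\sum_jg_j(\lambda)a(x_j)\Big).
$$
Sum over $l$, apply (11) to $f(z)-f(\cdot)$, and use $f(0)=0$. ∎

#### 5.4.2 Lower bound

We give one instance for each term of $\Psi$. The largest of the three resulting bounds is at least $c\Psi(T,K)$. Each holds with probability at least $1/2$, which suffices for part (a).

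**The deterministic term.** Let $k=K+1$, and let $\omega$ range over the roots of $\omega^k=-1$. These are the nodes of M. Riesz's interpolation formula. For $P(\omega)=\sum_{j<k}c_j\omega^j$, Parseval's identity gives
$$
\sum_\omega|P(\omega)|^2=k\sum_j|c_j|^2\ge|P(1)|^2. \tag{13}
$$
Taking all $c_j=1$ shows that $\sum_\omega4/|1-\omega|^2=k^2$.

Place an amplifier with zero input at each $z_\omega=\rho(1-\omega)/2$, with amplitude $\rho R/(k|z_\omega|)$. These points have positive real part and modulus at most $\rho$, and the squared amplitudes sum to $R^2$. Apply Lemma 4, and then (13) with $P(\omega)=p(z_\omega)$, to get
$$
\|\bar A\hat\theta-\bar b\|^2\ge\frac{\kappa^2\rho^2R^2}{32k^2}\sum_\omega|p(z_\omega)|^2\ge\frac{\kappa^2\rho^2R^2}{32(K+1)^2}.
$$

**The additive term.** Use one amplifier at $\rho$, with amplitude $R$ and constant input $\sigma$. The noise $\xi_t$ is then isotropic on a subspace of dimension $d/2$. Since $\rho q(\rho)=1-p(\rho)$, Lemma 4 gives
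$$
\|\bar A\hat\theta-\bar b\|^2\ge\frac{\kappa^2}{32}\Big(\rho^2R^2p(\rho)^2+\frac{\sigma^2}{T}(1-p(\rho))^2\Big)\ge\frac{\kappa^2}{64}\min\Big\{\rho^2R^2,\frac{\sigma^2}T\Big\}.
$$

**The multiplicative term.** Use two amplifiers, each of amplitude $R/\sqrt2$. The first is at $\rho$ and has zero input. The second is at $\rho/2$. Its input $a(x)$ is $v$ times the concatenation of the first rows of $x$ in the blocks of the first amplifier. Assumption 1 holds because $\|a(x)\|\le v\|x\|$.

We show that an accurate procedure must make this input large. In a block of the first amplifier, $\zeta_j=0$. Comparing (12) at $z_0=\rho/2$ and at $z_0=\lambda$ gives
$$
\sum_jg_j(\rho/2)\,\ell x_j\equiv s_l(\ell w)\psi(\lambda)e,\qquad\text{where }\ \psi(\lambda):=\lambda\,\frac{q(\lambda)-q(\rho/2)}{\lambda-\rho/2}.
$$
Here $\psi$ is a polynomial of degree at most $K$, and $\psi(0)=0$. The first row of $\sum_jg_j(\rho/2)x_j$ in this block is congruent to $\frac12\kappa s_l(\psi(\rho)-\psi(\nu_l))e$. By (6) and (11),
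$$
\Big\|\sum_jg_j(\rho/2)a(x_j)\Big\|^2\ge\frac{\kappa^2v^2R^2}{64}\,\psi(\rho)^2 .
$$
Put $p_1=p(\rho)$ and $p_2=p(\rho/2)$, so that $\rho\psi(\rho)=-2(1+p_1-2p_2)$. Applying Lemma 4 to both amplifiers yields
$$
\|\bar A\hat\theta-\bar b\|^2\ge c\Big\{\kappa^2\rho^2R^2(p_1^2+p_2^2)+\frac{\kappa^4v^2R^2}{T}(1+p_1-2p_2)^2\Big\}.
$$
At least one of $|p_1|$, $|p_2|$ and $|1+p_1-2p_2|$ is $1/4$ or more. The right side is therefore at least $c\min\{\kappa^2\rho^2R^2,\ \kappa^4v^2R^2/T\}$.

#### 5.4.3 Upper bound

The estimate $\hat\theta=0$ has squared residual at most $\kappa^2\rho^2R^2$. It remains to attain the second expression in $\Psi(T,T)$ when $T\ge2$.

Let $n=\lfloor T/2\rfloor$ and $\eta=1/(\rho+\kappa v\sqrt n)$. Starting at $\theta_0=0$, run the extragradient recursion
$$
\theta_k'=\theta_k-\eta(A_{2k+1}\theta_k-b_{2k+1}),\qquad\theta_{k+1}=\theta_k-\eta(A_{2k+2}\theta_k'-b_{2k+2}),
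$$
and return $\hat\theta=n^{-1}\sum_{k<n}\theta_k'$. Let $r_k,r_k'$ be the errors of $\theta_k,\theta_k'$, and let $e_k,e_k'$ be the noises in the two responses. Then
$$
r_k'=(I-\eta\bar A)r_k-\eta e_k,\qquad r_{k+1}=(I-\eta\bar A+\eta^2\bar A^2)r_k+\eta^2\bar Ae_k-\eta e_k' .
$$

Scale $U$ so that $\|U^{-1}\|_{\rm op}=1$, and put $|x|_U=\|U^{-1}x\|$. Thus $|x|_U\le\|x\|\le\kappa|x|_U$. The eigenvalues of $\eta\bar A$ lie in the half-disc $\{|z|\le1,\ \operatorname{Re}z\ge0\}$. On this set $|1-z|^2\le2$ and $|1-z+z^2|\le1$. The second bound follows from the maximum principle: the squared modulus is $1-y^2+y^4$ at $z=\mathrm iy$, and the modulus is $|2\cos\phi-1|$ at $z=e^{\mathrm i\phi}$.

Let $m_k=\mathbb E|r_k|_U^2$, $m_k'=\mathbb E|r_k'|_U^2$ and $s^2=\sigma^2+2v^2R^2$. Assumption 1 gives $\mathbb E\|e_k\|^2\le2\kappa^2v^2m_k+s^2$, and likewise with primes. The noises are martingale differences and $\eta^2\kappa^2v^2\le1/n$, so
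$$
m_k'\le4m_k+\eta^2s^2,\qquad m_{k+1}\le m_k+\frac2n(m_k+m_k')+2\eta^2s^2\le\Big(1+\frac{10}n\Big)m_k+4\eta^2s^2 .
$$
Hence $m_k$ and $m_k'$ stay below $C(R^2+n\eta^2s^2)$ throughout the run. Summing the updates gives
$$
\bar A\hat\theta-\bar b=\frac{r_0-r_n}{\eta n}-\frac1n\sum_{k<n}e_k' .
$$
Therefore
$$
\begin{aligned}
\mathbb E\|\bar A\hat\theta-\bar b\|^2&\le C\Big(\frac{\kappa^2}{\eta^2n^2}+\frac{\kappa^2v^2}{n}\Big)(R^2+n\eta^2s^2)+\frac{Cs^2}{n}\\
&\le C\Big(\frac{\kappa^2\rho^2R^2}{n^2}+\frac{\kappa^2\sigma^2+\kappa^4v^2R^2}{n}\Big),
\end{aligned}
$$
which proves part (b). ∎

## 6 Discussion

Most of the dependence on eigenvector conditioning in [15] is inherent to solving a linear system from noisy residuals. The time before any progress is governed by the pseudospectral gap, which can be far smaller than both the spectral gap and the smallest singular value. We have found the resulting worst-case exponent for Hurwitz matrices and the minimax risk in the critical case.

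Our hard instances have dimension polynomial in the number of queries, and their noise covariance is adapted to the matrix. We have not determined the trade-off between samples and queries in a fixed dimension. We also do not know whether the same barriers occur in structured families, such as the matrices of off-policy temporal difference learning.

## References

[1] R. Alam and S. Bora. On sensitivity of eigenvalues and eigendecompositions of matrices. *Linear Algebra Appl.*, 2005.

[2] W. Azizian, D. Scieur, I. Mitliagkas, S. Lacoste-Julien and G. Gidel. Accelerating smooth games by manipulating spectral shapes. *AISTATS*, 2020.

[3] B. Butyrin, E. Moulines, A. Naumov and S. Samsonov. Sharp Gaussian approximation for Polyak–Ruppert averaged linear stochastic approximation. arXiv:2611.15442, 2026.

[4] C. Chen, E. N. W. Epperly, M. W. Mahoney, R. A. Meyer and J. Urschel. A new angle on matrix-vector complexity. arXiv:2611.31955, 2026.

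[5] S. Chewi, J. de Dios Pont, J. Li, C. Lu and S. Narayanan. Query lower bounds for log-concave sampling. *J. ACM*, 2024.

[6] M. Dereziński, E. N. Epperly and R. A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.

[7] A. Durmus, E. Moulines, A. Naumov and S. Samsonov. Finite-time high-probability bounds for Polyak–Ruppert averaged iterates of linear stochastic approximation. arXiv:2207.04475, 2022.

[8] D. Halikias, M. E. Hochstenbach and A. Townsend. Transpose-free linear algebra. arXiv:2606.01335, 2026.

[9] L. Jiang and A. Pananjady. Instance-optimal stochastic convex optimization: Can we improve upon sample-average and robust stochastic approximation? arXiv:2603.25657, 2026.

[10] K. Khamaru, A. Pananjady, F. Ruan, M. J. Wainwright and M. I. Jordan. Is temporal difference learning optimal? An instance-dependent analysis. arXiv:2003.07337, 2020.

[11] G. M. Korpelevich. The extragradient method for finding saddle points and other problems. *Ekonomika i Matematicheskie Metody*, 1976.

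[12] C. Lakshminarayanan and C. Szepesvári. Linear stochastic approximation: How far does constant step-size and iterate averaging go? *AISTATS*, 2018.

[13] Y. M. Lu. Householder dice: A matrix-free algorithm for simulating dynamics on Gaussian and random orthogonal ensembles. *IEEE Trans. Inform. Theory*, 2021.

[14] W. Mou, K. Khamaru, M. J. Wainwright, P. L. Bartlett and M. I. Jordan. Optimal variance-reduced stochastic approximation in Banach spaces. arXiv:2201.08518, 2022.

[15] W. Mou, C. J. Li, M. J. Wainwright, P. L. Bartlett and M. I. Jordan. On linear stochastic approximation: Fine-grained Polyak–Ruppert and non-asymptotic concentration. arXiv:2004.04719, 2020.

[16] W. Mou, A. Pananjady, M. J. Wainwright and P. L. Bartlett. Optimal and instance-dependent guarantees for Markovian linear stochastic approximation. arXiv:2112.12770, 2021.

[17] A. S. Nemirovsky. Information-based complexity of linear operator equations. *J. Complexity*, 1992.

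[18] B. T. Polyak and A. B. Juditsky. Acceleration of stochastic approximation by averaging. *SIAM J. Control Optim.*, 1992.

[19] T. Ransford. *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.

[20] D. Ruppert. Efficient estimations from a slowly convergent Robbins–Monro process. Technical report, Cornell University, 1988.

[21] J. A. Sifuentes, M. Embree and R. B. Morgan. GMRES convergence for perturbed coefficient matrices, with application to approximate deflation preconditioning. *SIAM J. Matrix Anal. Appl.*, 2013.

[22] R. S. Sutton, C. Szepesvári and H. R. Maei. A convergent $O(n)$ algorithm for off-policy temporal-difference learning with linear function approximation. *NeurIPS*, 2008.

[23] L. N. Trefethen and M. Embree. *Spectra and Pseudospectra*. Princeton University Press, 2005.

[24] M. J. Wainwright. *High-Dimensional Statistics: A Non-Asymptotic Viewpoint*. Cambridge University Press, 2019.

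## Appendix A: Proof of Lemma 1

**Exposing the rotation.** Treat the output as a final query $x_{K+1}$. Let $h_1,\dots,h_{K+1}$ and $h_1',\dots,h_K'$ be independent arrays in $(\mathbb C^{n\times N})^m$ with i.i.d. circular complex Gaussian entries of variance $1/N$. Take them independent of the samples and the seed. They are isotropic Gaussian vectors in $\mathbb R^d$.

We construct $Q$ as the procedure runs, keeping a real subspace $V$ on which it has been defined. Initially $V=\{0\}$. Step $j$ has two parts.

1. Suppose the proposed query has a nonzero component orthogonal to $QV$. Let $Q^\top$ send the direction of that component to the normalized projection of $h_j$ onto $V^\perp$, and enlarge $V$ accordingly. In either case, $x_j\in V$ is now determined.
2. Suppose the unrotated response $y_j$ has a nonzero component orthogonal to $V$. Let $Q$ send its direction to the normalized projection of $h_j'$ onto $(QV)^\perp$, and enlarge $V$. In either case, give $Qy_j$ to the procedure.

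At the end, complete $Q$ by a uniformly random isometry from $V^\perp$ to $(QV)^\perp$.

Given the restriction of a Haar matrix to $V$, its restriction to $V^\perp$ is a uniform isometry onto $(QV)^\perp$. Each newly exposed image or preimage therefore has the correct conditional law. Conditionally on the samples and the seed, $Q$ is Haar. Hence the construction reproduces the original experiment.

**Proof of (a).** By construction, $x_j$ equals $\sum_{k<j}\beta_{jk}y_k$ plus a combination of $h_1,\dots,h_j$, with real random coefficients. Define recursively
$$
g_{jk}(z)=\beta_{jk}+z\sum_{k<l<j}\beta_{jl}\,g_{lk}(z).
$$
This is a real polynomial of degree at most $j-k-1$. Substitute $y_k=zx_k+(y_k-zx_k)$ and induct on $j$. For every $z\in\mathbb C$, this shows that
$$
x_j-\sum_{k<j}g_{jk}(z)(y_k-zx_k)
$$
is a complex combination of $h_1,\dots,h_j$. Take $g_k=g_{K+1,k}$, and let $H_i$ be the complex span of the rows of $h_1^{(i)},\dots,h_{K+1}^{(i)}$.

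**Proof of (b).** Condition on the seed and on all $h_j,h_j'$. Then $(t_j,x_j)$ is a function of the earlier noise rows $\zeta_{k,i}$.

For each pair $(t,i)$, apply Gram–Schmidt, in time order, to the inputs $a_i(x_j)$ with $t_j=t$. If step $j$ produces a new unit vector $f_{j,i}$, set $Z_{j,i}=f_{j,i}G_{t_j,i}$. Otherwise, let $Z_{j,i}$ be an independent Gaussian row with entries of variance $1/N$.

The vector $f_{j,i}$ is determined by the past and is orthogonal to all directions in which $G_{t_j,i}$ has been exposed. By unitary invariance, the rows $(Z_{j,i})_{i\le m}$ are i.i.d. Gaussian given the past. Thus all the $Z_{j,i}$ are i.i.d., and they are independent of the $h_j$.

Fix $i$. The $Z_{j,i}$ and the rows of the $h_j^{(i)}$ form $K+n(K+1)$ independent Gaussian rows. We use the following bound [24, Theorem 6.1]. For $k\le N$, a real $k\times N$ matrix with i.i.d. $\mathcal N(0,1/N)$ entries has all singular values within $\sqrt{k/N}+\delta$ of one, except with probability $2e^{-N\delta^2/2}$.

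Apply this bound to the stacked real and imaginary parts of our rows, multiplied by $\sqrt2$, with $\delta=c\tau$. By Gaussian concentration, the vector of inner products of the rows with $e$ also has norm at most $\sqrt{k/N}+\delta$, except with probability $e^{-N\delta^2/2}$. The condition on $N$ and a union bound over $i$ now give the following. With probability at least $1-\tau$, for every $i$, these rows together with $e$ have Gram matrix at least $(1-\tau)I$.

Finally, for any coefficients $c_j$, expansion in the Gram–Schmidt bases gives
$$
\sum_jc_j\zeta_{j,i}=\sum_{t=1}^T\Big(\sum_{j:\,t_j=t}c_ja_i(x_j)\Big)G_{t,i}=\sum_jc_j'Z_{j,i},
$$
where
$$
\sum_j|c_j'|^2=\sum_{t=1}^T\Big\|\sum_{j:\,t_j=t}c_ja_i(x_j)\Big\|^2\ge\frac1T\Big\|\sum_jc_ja_i(x_j)\Big\|^2 .
$$
Combining this with the Gram bound proves (6). ∎

## Appendix B: Proof of Lemma 2

The function $\mathfrak h$ is even in each coordinate. Fix $s\in(0,\alpha)$, and consider $\mathfrak h(s-x+\mathrm i\phi)-\mathfrak h(x+\mathrm i\phi)$ on the part of the rectangle where $s/2<x<\alpha$. This bounded harmonic function vanishes on three sides and is nonnegative on the fourth. It is therefore nonnegative, and taking $x=s$, $\phi=0$ gives $\mathfrak h(s)\le\mathfrak h(0)$. The same argument for $1-\mathfrak h$, with the coordinates exchanged, gives $\mathfrak h(0)\le\mathfrak h(\mathrm i\phi)$.

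By scaling, we may assume $\alpha'=\pi/2$. Separation of variables gives
$$
1-\mathfrak h(s+\mathrm i\phi)=\frac4\pi\sum_{k\ge0}\frac{(-1)^k}{2k+1}\cdot\frac{\cosh((2k+1)s)}{\cosh((2k+1)\alpha)}\cos((2k+1)\phi).
$$
Hence $\mathfrak h(0)=\gamma(e^{2\alpha})$. Differentiating term by term,
$$
\Big|\alpha\frac{d}{d\alpha}\gamma(e^{2\alpha})\Big|\le\frac{4\alpha}{\pi}\sum_{k\ge0}2e^{-(2k+1)\alpha}=\frac{4\alpha}{\pi\sinh\alpha}\le\frac4\pi ,
$$
which is the Lipschitz bound.

The strong maximum principle gives $0<\gamma<1$, and the symmetry of the square gives $\gamma(e^\pi)=1/2$. The series in (2) alternates with decreasing terms, so
$$
1-\gamma(\chi)\le\frac{4}{\pi\cosh(\frac12\log\chi)}\le\frac{8}{\pi\sqrt\chi}.
$$
This completes the proof. ∎
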